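\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A dichotomy for constrained nonlinear systems under\\ orthogonally invariant Jacobian conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which hypotheses on the Jacobian allow a nonlinear system to be solved over a convex set by evaluations at feasible points, from a start within a given distance of the root. We answer this for bounded, orthogonally invariant conditions on the Jacobian along segments issuing from the root, provided that they are closed under direct sums, slowing down, smoothing and freezing. There are only two cases. Either a Newton-like conditional gradient method, preconditioned by one fixed polynomial in the Jacobian and its transpose, converges linearly at a rate independent of the dimension; or, after an arbitrarily small enlargement of the condition, every randomized method needs exponentially many feasible evaluations on a cube. An analogous theorem holds for affine invariant conditions, with the damped Newton step in place of the polynomial. We give three applications: to pointwise conditions, to center majorant conditions, and to bounded $L$-Lipschitz Jacobians with inverses bounded by $\beta$ on the feasible set. For the last class the critical distance is exactly $(\pi/2+\sqrt2)/(\beta L)$.
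\end{abstract}

\noindent{\bf Keywords:} constrained nonlinear systems; Newton-like method; conditional gradient method; convergence radius; oracle complexity.

\section{Introduction}

Given a nonempty compact convex set $C\subset\R^n$ and a map $F$ into $\R^n$ that is continuously differentiable near $C$, we study the problem
\begin{equation}\label{eq:p}
F(x)=0,\qquad x\in C.
\end{equation}
Methods for \eqref{eq:p} usually keep their iterates feasible, since $F$ may be meaningless away from $C$. Examples are constrained dogleg and Levenberg--Marquardt methods \cite{BMP,KYF} and the Newton conditional gradient method \cite{GM}.

Gon\c calves and Oliveira \cite{GO} extended the last of these to the inexact Newton-like conditional gradient (INL-CondG) method. It takes a step with an invertible matrix $M_k$ in place of $F'(x_k)$, and returns to $C$ by Frank--Wolfe iterations. They proved that it converges from an explicit ball around the root when $F'$ obeys a majorant condition. The scheme looks restrictive: one vector is computed from the current linearization, and the constraints only enter afterwards. One may expect that trust regions, memory, randomization or higher derivatives would succeed under hypotheses for which every iteration of this form fails.

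Known optimality results address other questions. The radii in \cite{TW79,Wang,Ferreira} are best possible for Newton's iteration itself. Lower bounds for broad families of methods concern particular classes, such as Brouwer fixed points \cite{HPV} or unconstrained systems with Lipschitz Jacobians \cite{YG}. The closest results in spirit are for \emph{linear} systems, where Krylov methods are essentially optimal on orthogonally invariant classes of matrices \cite{TW84,Chou,Nem}.

Our goal is to show that, for a large family of hypotheses, the scheme of \cite{GO} succeeds whenever any method of subexponential cost does. The hypotheses are the orthogonally invariant first-order conditions defined in Subsection~\ref{sec:not}, and success is required to persist under a small enlargement of the hypothesis. Theorem~\ref{th:main} states that one can then take $M_k^{-1}$ to be a fixed polynomial in $F'(x_k)$ and $F'(x_k)^T$. Theorem~\ref{th:aff} states that, for conditions that are affine invariant in the sense of \cite{DH}, one can take $M_k$ to be a multiple of $F'(x_k)$. Both theorems give an algebraic criterion that decides which case occurs. In particular, the number of evaluations is either independent of $n$ or at least exponential in $n$.

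We apply the results to three classes. For open pointwise conditions on $F'$, the only tractable systems are strongly monotone after a constant preconditioning. If $F'$ is bounded and $L$-Lipschitz on $C$, with $\|F'(x)^{-1}\|\le\beta$ there, the critical distance to the root is $(\pi/2+\sqrt2)/(\beta L)$. Under the center Lipschitz condition with constant $L$ it is $2/(\sqrt5L)$, although $F'$ stays invertible up to distance $1/L$.

Several tools come from elsewhere. Obtaining convexity from direct sums and then separating is standard in noncommutative positivity \cite{HM}. Lemma~\ref{lem:exchange} is a quantitative finite-dimensional form of quasicentral approximate units \cite{Arveson} combined with Berg's gradual exchange \cite{Berg}. Hiding a direction by orthogonal invariance goes back to \cite{NY}. That a thin body can be bent with little strain is familiar from elasticity; see \cite{John}.

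The paper is arranged as follows. Subsection~\ref{sec:not} defines the conditions and the model of computation. Section~\ref{sec:method} presents the method, the two theorems and the applications. The theorems are proved in Section~\ref{sec:proof}, and the critical distances are computed in Section~\ref{sec:cor}. Some remarks close the paper.

\subsection{Notation and basic assumptions}\label{sec:not}

Vectors carry the Euclidean norm and matrices the induced norm. We write $\oplus$ for block diagonal sums, $[A,B]=AB-BA$, and $\sigma_{\min}$ for the least singular value. A \emph{word} $W$ of length $|W|\ge0$ assigns to a square matrix $T$ a product $W(T)$ of $|W|$ factors, each equal to $T$ or $T^T$. A \emph{polynomial} $p$ is a finite real linear combination of words.

A distance $r>0$ is fixed throughout. A \emph{problem} is a triple $(F,C,x_*)$ as in \eqref{eq:p}, of any dimension, with $x_*\in C$ and $F(x_*)=0$. A \emph{profile} is a continuous map $P:[0,\infty)\to\R^{d\times d}$, of any size $d$. A bar denotes a mean: $\bar P(t)=t^{-1}\int_0^tP(s)\,ds$. A profile is \emph{regular} if it is $C^\infty$ and constant on $[0,a]$ and on $[b,\infty)$ for some $0<a<b<r$. If $x=x_*+tu\in C$ with $t>0$ and $\|u\|=1$, the profile of the problem at $x$ is $P_x(s)=F'(x_*+\min\{s,t\}u)$. Thus
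\begin{equation}\label{eq:jet}
F'(x)=P_x(t),\qquad F(x)=\bar P_x(t)(x-x_*).
\end{equation}

A \emph{condition} is a nonempty set $\cP$ of profiles. A problem \emph{satisfies} $\cP$ if $P_x\in\cP$ for all $x\in C\setminus\{x_*\}$. It \emph{satisfies $\cP$ in affine invariant form} if $F'(x_*)$ is invertible and $F'(x_*)^{-1}P_x\in\cP$ for all such $x$. We use the following assumptions.
\begin{itemize}
\item[{\bf h1.}] (Invariance.) If $P,P_1\in\cP$ and $U$ is orthogonal, then $P\oplus P_1\in\cP$ and $UPU^T\in\cP$.
\item[{\bf h2.}] (Slowing down.) If $P\in\cP$, $c\in[0,1]$ and $t\ge0$, then $s\mapsto P(\min\{cs,t\})$ is in $\cP$.
\item[{\bf h3.}] (Boundedness.) There is $M>0$ with $\|P(s)\|\le M$ for all $P\in\cP$ and $s\in[0,r]$.
\item[{\bf h4.}] (Smoothing.) Each $P\in\cP$ is a uniform limit on $[0,r]$ of regular members of $\cP$.
\item[{\bf h5.}] (Freezing.) If $P\in\cP$ and $t\in[0,r]$, the constant profile with value $P(t)$ is in $\cP$.
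\end{itemize}
For $\eta>0$, the \emph{enlargement} $\cP^\eta$ consists of the profiles $P+E$, where $P\in\cP$, $\|E(0)\|\le\eta$ and $E$ is $\eta$-Lipschitz.

\medskip\noindent{\bf Examples.} 1) Let $\cA$ be a nonempty bounded set of square matrices, open in each size and closed under $\oplus$ and orthogonal similarity. Let $\omega:[0,\infty)\to[0,\infty]$ be nondecreasing. The profiles with values in $\cA$ and $\|P(s)-P(s')\|\le\omega(|s-s'|)$ form a condition $\cP(\cA,\omega)$ that satisfies {\bf h1}--{\bf h5}. For {\bf h4}, compose $P$ with the projection onto $[2\kappa,r-2\kappa]$ and mollify at a small scale $\kappa$. This covers bounds on singular values and on the numerical range, such as strong monotonicity, with or without Lipschitz or H\"older continuity.

2) The majorant condition of \cite{GO}, imposed on $C$, is the affine invariant form of
\[
P(0)=I,\qquad \|P(s)-P(s')\|\le f'(s)-f'(s')\quad(0\le s'\le s<R).
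\]
Suppose that $r<R$, that $f''$ is positive and continuous on $(0,R)$, and that $sf''(s)$ is nondecreasing, as for the H\"older and Smale majorants. Then {\bf h1}--{\bf h4} hold. Indeed, {\bf h2} follows from $cf''(cs)\le f''(s)$. For {\bf h4}, cut $P'$ off outside $[\kappa,r-\kappa]$, multiply it by $1-\kappa$, mollify at a sufficiently fine scale and integrate.

\medskip
A \emph{feasible method with $N$ evaluations} knows $C$ and chooses $N$ points of $C$ adaptively, possibly at random. At each point it receives the value of $F$ and all its derivatives. It then returns a point $\hat x\in C$. Its other computations are unrestricted.

A class of problems is \emph{intractable} if there is $c_0>0$ such that, for infinitely many $n$, some cube $C=[-h,h]^n$ of diameter at most $4r$ has the following property. For every $N$ and every feasible method with $N$ evaluations, the class contains a problem $(F,C,x_*)$ with $F\in C^\infty$ and $0<\|x_*\|\le r$ for which
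\begin{equation}\label{eq:hard}
\Pr\Big[\ \|\hat x-x_*\|\le\tfrac12\|x_*\|\ \text{ or }\ \|F(\hat x)\|\le\tfrac12\|F(0)\|\ \Big]\le(N+1)e^{-c_0n}.
\end{equation}
So, from the center of the cube, it takes exponentially many evaluations to halve either the error or the residual.

\section{The method and the dichotomy}\label{sec:method}

The method depends on a rule $D$ that assigns a matrix $D(T)$ to a Jacobian $T$.

\medskip\noindent
\fbox{\begin{minipage}{0.97\textwidth}
{\bf INL-CondG method with rule $D$}
\begin{description}
\item[Step 0.] Choose $x_0\in C$, $\alpha>0$ and $\theta>0$, and put $k=0$.
\item[Step 1.] Stop if $F(x_k)=0$. Otherwise put $s_k=-\alpha D(F'(x_k))F(x_k)$.
\item[Step 2.] Compute $x_{k+1}=\mathrm{CondG}(x_k+s_k,\,x_k,\,\theta\|s_k\|^2)$.
\item[Step 3.] Increase $k$ by one and return to Step 1.
\end{description}
\end{minipage}}

\medskip\noindent{\bf Remarks.} 1) As in \cite{GM,GO}, the procedure $\mathrm{CondG}(y,x,\varepsilon)$ applies the Frank--Wolfe method to $\frac12\|\cdot-y\|^2$ on $C$, starting at $x$. It returns the first iterate $z\in C$ with
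\begin{equation}\label{eq:gap}
\ip{z-y}{v-z}\ge-\varepsilon\qquad\text{for all }v\in C.
\end{equation}
For $\varepsilon>0$ this takes finitely many linear minimizations \cite{Jaggi} and no evaluations of $F$. 2) The method is that of \cite{GO} with $M_k^{-1}=\alpha D(F'(x_k))$ and zero residuals. We do not require $M_k$ to be close to $F'(x_k)$.

\medskip
Our main result is the following; its proof is in Section~\ref{sec:proof}.

\begin{theorem}\label{th:main}
Let $\cP$ satisfy {\bf h1}--{\bf h5}, and consider the requirement
\begin{equation}\label{eq:pos}
\ip{p(P(t))\,\bar P(t)u}{u}\ge1\qquad\text{for all }P\in\cP,\ t\in(0,r],\ \|u\|=1.
\end{equation}
\begin{itemize}
\item[a)] Suppose that a polynomial $p$ satisfies \eqref{eq:pos}, and let $\theta>0$. Then there are $\eta,\alpha>0$ and $\rho<1$ such that, for every problem satisfying $\cP^\eta$ and every $x_0\in C$ with $\|x_0-x_*\|\le r$, the method with rule $D=p$ gives
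\begin{equation}\label{eq:lin}
\|x_{k+1}-x_*\|\le\rho\,\|x_k-x_*\|,\qquad k\ge0.
\end{equation}
The constants do not depend on $n$, $C$ or $F$.
\item[b)] If no polynomial satisfies \eqref{eq:pos}, then for every $\eta>0$ the problems satisfying $\cP^\eta$ form an intractable class.
\end{itemize}
\end{theorem}

For affine invariant conditions the matrix $F'(x_*)$ is arbitrary, so Theorem~\ref{th:main} does not apply. The criterion now involves
\begin{equation}\label{eq:S}
S(P,t,u)=P(t)(I-uu^T)+\bar P(t)uu^T,\qquad
\delta=\inf_{P\in\cP,\ 0<t\le r,\ \|u\|=1}\sigma_{\min}\big(S(P,t,u)\big).
\end{equation}
By \eqref{eq:jet}, $S$ is the Broyden update of the Jacobian along the secant through the root.

\begin{theorem}\label{th:aff}
Let $\cP$ satisfy {\bf h1}--{\bf h3}, with $P(0)=I$ for all $P\in\cP$.
\begin{itemize}
\item[a)] Suppose that $\delta>0$, and let $\theta>0$. Then there are $\eta,\alpha>0$ and $\rho<1$ such that the method with rule $D(T)=T^{-1}$ is well defined and gives \eqref{eq:lin}, for every problem satisfying $\cP^\eta$ in affine invariant form and every $x_0\in C$ with $\|x_0-x_*\|\le r$.
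\item[b)] If $\delta=0$ and {\bf h4} holds, then for every $\eta>0$ the problems satisfying $\cP^\eta$ in affine invariant form are an intractable class.
\end{itemize}
\end{theorem}

\begin{remark}
Under the assumptions of either theorem (including {\bf h4}), suppose that for some $\eta>0$ some feasible method halves the error on cubes under $\cP^\eta$, with probability at least $1/2$ and $e^{o(n)}$ evaluations. Then case a) holds. So the INL-CondG method reduces the error by a factor $\varepsilon$ in $O(\log(1/\varepsilon))$ evaluations, on every compact convex set. In Theorem~\ref{th:main}, the proof gives a polynomial of degree $O(1+M^2/\eta^2)$, with a constant depending only on $r$.
\end{remark}

\begin{remark}
The enlargement cannot be omitted in Theorem~\ref{th:main}b). Let $\cP$ consist of all profiles with orthogonal values. A full turn in the plane has $\bar P(r)=0$, so \eqref{eq:pos} fails. But a map with orthogonal Jacobian on a cube is affine, by Liouville's rigidity theorem, and one evaluation locates its root.
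\end{remark}

We turn to the applications. The first one shows that, without a modulus of continuity, tractability comes only from monotonicity.

\begin{corollary}\label{cor:mono}
Let $\cA$ be as in Example~1. Then one of the following holds.
\begin{itemize}
\item[a)] There is a polynomial $p$ such that, whenever $F'(x)\in\cA$ for all $x\in C$ and $x_0\in C$, the map $x\mapsto p(F'(x_0))F(x)$ is strongly monotone on $C$ with modulus $1$.
\item[b)] For every $\varepsilon>0$, the problems with $\operatorname{dist}(F'(x),\cA)\le\varepsilon$ on $C$ form an intractable class.
\end{itemize}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} to $\cP(\cA,\infty)$. Suppose that $p$ satisfies \eqref{eq:pos}, and let $x,x_0\in C$. Take the profile that equals $F'(x)$ on $[0,r-\kappa]$, follows $F'$ along the segment from $x$ to $x_0$ on $[r-\kappa,r]$, and is constant afterwards. Letting $\kappa\downarrow0$ in \eqref{eq:pos} gives $\ip{p(F'(x_0))F'(x)u}{u}\ge1$ for all unit $u$, which proves a). If there is no such $p$, then b) follows: on a set of diameter at most $4r$, a problem satisfying $\cP^\eta$ has $\operatorname{dist}(F'(x),\cA)\le\eta(1+4r)$.
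\end{proof}

The next two results give exact critical distances. They are proved in Section~\ref{sec:cor}.

\begin{corollary}\label{cor:lip}
Let $\beta,L>0$ and $M\ge2/\beta$. Consider the problems for which
\[
\|F'(x)^{-1}\|\le\beta,\qquad\|F'(x)\|\le M,\qquad\|F'(x)-F'(x')\|\le L\|x-x'\|\qquad(x,x'\in C).
\]
If $\beta Lr<\pi/2+\sqrt2$, the method with rule $D(T)=T^T$ gives \eqref{eq:lin} whenever $\|x_0-x_*\|\le r$, with $\alpha$ and $\rho<1$ depending only on $\beta,L,M,r,\theta$. If $\beta Lr>\pi/2+\sqrt2$, the class is intractable.
\end{corollary}

\noindent{\bf Remark.} The usual one-step estimate for Newton's method requires $\beta Lr<2$. Without constraints, and with the same hypotheses on all of $\R^n$, a damped Newton method converges from any distance \cite{PT}. The finite threshold is therefore an effect of the constraints.

\begin{corollary}\label{cor:center}
Let $g:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing and positive on $(0,\infty)$. Consider the problems for which $F'(x_*)$ is invertible and
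\[
\|F'(x_*)^{-1}F'(x)-I\|\le g(\|x-x_*\|)\qquad(x\in C).
\]
If $g(r)^2+\bar g(r)^2<1$, the method with rule $D(T)=T^{-1}$ gives \eqref{eq:lin} whenever $\|x_0-x_*\|\le r$, with $\alpha$ and $\rho<1$ depending only on $g,r,\theta$. If $g(r)^2+\bar g(r)^2>1$, the class is intractable.
\end{corollary}

\noindent{\bf Remark.} For $g(t)=Lt$ the critical distance is $2/(\sqrt5L)$. For constant $g$ the critical value is $1/\sqrt2$, although every value below $1$ makes $F$ injective on $C$ with invertible Jacobian.

\section{Proof of Theorems~\ref{th:main} and~\ref{th:aff}}\label{sec:proof}

We first give a convergence estimate for the method. We then show that a certain kind of profile produces an intractable class. Finally, we construct such a profile whenever the criteria fail.

\begin{lemma}\label{lem:conv}
Let $\gamma,K>0$. Suppose that, for all $x\in C$ with $0<\|x-x_*\|\le r$,
\[
\ip{D(F'(x))F(x)}{x-x_*}\ge\gamma\|x-x_*\|^2,\qquad\|D(F'(x))F(x)\|\le K\|x-x_*\|.
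\]
If $\alpha=\gamma/((1+2\theta)K^2)$ and $\|x_0-x_*\|\le r$, then \eqref{eq:lin} holds with $\rho^2=1-\alpha\gamma$.
\end{lemma}

\begin{proof}
Taking $v=x_*$ in \eqref{eq:gap} gives $\|z-x_*\|^2\le\|y-x_*\|^2+2\varepsilon$. Hence, if $\|x_k-x_*\|\le r$,
\[
\|x_{k+1}-x_*\|^2\le\|x_k-x_*+s_k\|^2+2\theta\|s_k\|^2\le\big(1-2\alpha\gamma+(1+2\theta)\alpha^2K^2\big)\|x_k-x_*\|^2.
\]
The factor equals $1-\alpha\gamma$, and the claim follows by induction.
\end{proof}

All our lower bounds come from the next proposition. It embeds a fixed map in high dimension so that the cube sees only a thin tube of its domain, whose direction is unknown.

\begin{proposition}\label{pr:hide}
Let $\R^d=V_0\oplus V_1$ be an orthogonal splitting into invariant subspaces of a matrix $T$. Let $y\in V_0\setminus\{0\}$, let $u\in V_1$ be a unit vector, and let $0<b<r$. Let $\Phi:\R^d\to\R^d$ be $C^\infty$, with
\begin{equation}\label{eq:Phi}
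\Phi(0)=0,\qquad\Phi(\zeta)=y+T(\zeta-ru)\quad\text{whenever }\ip{\zeta}{u}\ge b.
\end{equation}
For $\tau>0$, let $\cF(\Phi,\tau)$ be the class of problems for which there is an orthogonal matrix $O$ such that
\begin{equation}\label{eq:embed}
F(x)=O\big(\Phi(\zeta_1),T\zeta_2,\dots,T\zeta_\nu\big),\qquad\text{where }O^T(x-x_*)=(\zeta_1,\dots,\zeta_\nu)\in(\R^d)^\nu,
\end{equation}
and such that, for every $x\in C$,
\begin{equation}\label{eq:tube}
\zeta_1=\sigma u+z\qquad\text{with }\sigma\ge0,\quad z\perp u,\quad\|z\|\le\tau.
\end{equation}
Then $\cF(\Phi,\tau)$ is intractable.
\end{proposition}

\begin{proof}
By increasing $b$ and decreasing $\tau$ we may assume that $b\ge r/2$ and $\tau\|T\|<\|y\|/2$. Fix an integer $q\ge d$ with $r\sqrt{d/q}\le\tau$. Let $n=d\nu\ge q+d$, and put
\[
m=\lfloor n/(q+d)\rfloor,\qquad h=r/\sqrt{qm},\qquad C=[-h,h]^n.
\]
Then $n/(4q)\le m\le\nu$, so $C$ has diameter at most $4r$.

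\emph{The coordinates.} Write $(\R^d)^\nu=\R^d\otimes\R^\nu$, and let $\R^m\subset\R^\nu$ be the span of $e_1,\dots,e_m$. Since $(q+d-1)m\le n$, we can identify $\R^d\otimes\R^\nu$ isometrically with $\R^n$ in the following way. For $j\le m$, the vector $u\otimes e_j$ is $q^{-1/2}$ times the indicator of the $j$th block of $q$ coordinates. The subspace $Z=u^\perp\otimes\R^m$ is spanned by $(d-1)m$ other coordinate vectors. If $\Pi_Z$ is the orthogonal projection onto $Z$, then every $x\in C$ satisfies
\begin{equation}\label{eq:thin}
|\ip{x}{u\otimes e_j}|\le r/\sqrt m\quad(j\le m),\qquad\|\Pi_Zx\|\le h\sqrt{dm}\le\tau.
\end{equation}

\emph{The problems.} Let $w\in\{\pm m^{-1/2}\}^m$, and choose an orthogonal $\nu\times\nu$ matrix $R_w$ with $R_we_1=w$. With $\Pi_i$ the orthogonal projection onto $V_i$, put
\[
O=\Pi_0\otimes I+\Pi_1\otimes R_w,\qquad x_*=-r\,u\otimes w=-r\,O(u\otimes e_1),
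\]
and define $F_w$ by \eqref{eq:embed}. The coordinates of $x_*$ are $0$ or $\pm h$. So $x_*\in C$, $\|x_*\|=r$ and $F_w(x_*)=0$. Moreover,
\[
\sigma=\sigma_w(x)=r+\ip{x}{u\otimes w},
\]
which is nonnegative on $C$ by \eqref{eq:thin}. For $v\perp u$ we have $O(v\otimes e_1)\in Z$ and $\ip{z}{v}=\ip{x}{O(v\otimes e_1)}$, so $\|z\|\le\tau$ on $C$. Thus $(F_w,C,x_*)\in\cF(\Phi,\tau)$.

The matrix $O$ commutes with $T\otimes I$ and fixes $y\otimes e_1$. Therefore \eqref{eq:Phi} gives
\[
F_w(x)=G(x):=y\otimes e_1+(T\otimes I)x\qquad\text{whenever }\sigma_w(x)\ge b,
\]
and $G$ does not depend on $w$. In particular $\|F_w(0)\|=\|y\|$. Let $x\in C$ with $\sigma_w(x)>b$. Then $\|x-x_*\|\ge\sigma_w(x)>r/2$. Also, projecting $G(x)$ onto $V_0\otimes e_1\subset Z$ gives $\|F_w(x)\|\ge\|y\|-\tau\|T\|>\|y\|/2$. So $x$ meets neither target in \eqref{eq:hard}.

\emph{The probability.} Choose $w$ uniformly at random. For fixed $x\in C$, the number $\ip{x}{u\otimes w}$ is a sum of $m$ independent symmetric terms, each at most $r/m$ in absolute value. Hoeffding's inequality gives
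\[
\Pr[\sigma_w(x)\le b]\le\exp\big(-m(1-b/r)^2/2\big)\le e^{-c_0n},\qquad c_0=(1-b/r)^2/(8q).
\]
Fix the random choices of a method, and answer its queries according to $G$. Its $N$ queries and its output are then points of $C$ that do not depend on $w$. With probability at least $1-(N+1)e^{-c_0n}$, all of them have $\sigma_w>b$. In that event $F_w=G$ near each query, so the run on $F_w$ is the same and its output meets neither target. Averaging over the random choices of the method shows that \eqref{eq:hard} holds for some $w$.
\end{proof}

Call a regular profile $P$ of size $d$ \emph{blind} if $\R^d$ has an orthogonal splitting $V_0\oplus V_1$ into invariant subspaces of $T=P(r)$, and there is a unit vector $u\in V_1$ with $\bar P(r)u\in V_0\setminus\{0\}$. Extend such a $P$ as a constant to $s<0$, and define, for $z\perp u$,
\begin{equation}\label{eq:PhiP}
\Phi_P(\sigma u+z)=\int_0^\sigma P(s)u\,ds+P(\sigma)z,\qquad\text{so that}\qquad\Phi_P'(\sigma u+z)=P(\sigma)+P'(\sigma)zu^T.
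\end{equation}

\begin{lemma}\label{lem:blind}
Let $P$ be blind, $T=P(r)$ and $\varepsilon>0$. For small $\tau>0$, the class $\cF(\Phi_P,\tau)$ is intractable, and every profile of each of its problems has the form
\[
P_x(s)=O\big(P(\min\{cs,t'\})\oplus T\oplus\dots\oplus T\big)O^T+E(s),
\]
where $O$ is as in \eqref{eq:embed}, $c\in[0,1]$, $t'\ge0$, $E(0)=0$ and $E$ is $\varepsilon$-Lipschitz.
\end{lemma}

\begin{proof}
Let $P$ be constant on $[0,a]$ and on $[b,\infty)$. Then $\Phi_P$ satisfies \eqref{eq:Phi} with $y=r\bar P(r)u$, so Proposition~\ref{pr:hide} applies. Let $x\in C$ and $t=\|x-x_*\|>0$, and take $\sigma,z$ from \eqref{eq:tube}. Put $c=\sigma/t$ and $t'=\sigma$. By \eqref{eq:PhiP}, the asserted formula holds with
\[
E(s)=O\big((s/t)P'(cs)zu^T\oplus0\big)O^T\qquad(0\le s\le t)
\]
and with $E$ constant on $[t,\infty)$. If $t\le a$, then $E=0$. Otherwise $\|E'(s)\|\le\tau(\max\|P''\|+a^{-1}\max\|P'\|)$ on $[0,t]$, which is at most $\varepsilon$ for small $\tau$.
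\end{proof}

Failure of \eqref{eq:pos} will only give a vector $u$ that is almost orthogonal to finitely many vectors $W(T)y$. This is far from blindness, since $T$ may have no nontrivial invariant splitting at all. The next lemma shows that a second copy of $T$ repairs this, with an error independent of the size of $T$.

\begin{lemma}\label{lem:exchange}
Let $\ell\ge2$ be an integer, and let $T\in\R^{d\times d}$ and $y,u\in\R^d$ satisfy $\|T\|\le1$, $\|y\|\le1$ and $\|u\|=1$. Suppose that $|\ip{W(T)y}{u}|\le2^{-\ell}$ for all words with $|W|\le\ell$. Then there is an orthogonal matrix $U$ on $\R^d\oplus\R^d$ for which each of
\[
\|U(T\oplus T)U^T-T\oplus T\|,\qquad\|U(y,0)-(y,0)\|,\qquad\|U(u,0)-(0,u)\|
\]
is at most $8/\sqrt\ell$.
\end{lemma}

\begin{proof}
Summing over all words, define
\[
A=\sum_W4^{-|W|}\,(W(T)y)(W(T)y)^T.
\]
There are $2^j$ words of length $j$. Hence $0\preceq A\preceq2I$, and
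\begin{equation}\label{eq:gram}
A=yy^T+\tfrac14\big(TAT^T+T^TAT\big),\qquad\ip{Au}{u}\le2\cdot4^{-\ell}+2^{-\ell}\le\varepsilon:=2^{1-\ell}.
\end{equation}
Put
\[
B=I+A/\varepsilon,\qquad\Lambda=\log(1+2/\varepsilon)\ge\ell\log2,\qquad H=\Lambda^{-1}\log B,
\]
so that $0\preceq H\preceq I$. We claim that
\begin{equation}\label{eq:H}
\|[H,T]\|\le4/\Lambda,\qquad\|(I-H)y\|\le\sqrt2/\Lambda,\qquad\|Hu\|\le1/\sqrt\Lambda.
\end{equation}

By \eqref{eq:gram} and $\|T\|\le1$, we have $TBT^T\preceq4B$ and $T^TBT\preceq4B$. These inequalities say that $\|B^{-1/2}TB^{1/2}\|\le2$ and $\|B^{1/2}TB^{-1/2}\|\le2$. The matrix function $\Psi(\zeta)=B^\zeta TB^{-\zeta}$ is entire. Its norm depends only on $\operatorname{Re}\zeta$, because imaginary powers of $B$ are unitary. By the three lines theorem, $\|\Psi\|\le2$ on the strip $|\operatorname{Re}\zeta|\le1/2$. Cauchy's estimate gives $\|[\log B,T]\|=\|\Psi'(0)\|\le4$, which is the first bound.

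Since $yy^T\preceq A$,
\[
\|(I-H)y\|^2\le\|(I-H)A(I-H)\|\le\max_{0\le\mu\le2}\frac{\mu}{\Lambda^2}\log^2\frac{2+\varepsilon}{\mu+\varepsilon}\le\sup_{0<\mu\le2}\frac{\mu}{\Lambda^2}\log^2\frac2\mu=\frac8{e^2\Lambda^2}.
\]
This gives the second bound. The third follows from $H^2\preceq H\preceq A/(\varepsilon\Lambda)$ and \eqref{eq:gram}.

Now let $\Theta=\frac\pi2(I-H)$ and
\[
U=\exp\begin{pmatrix}0&-\Theta\\ \Theta&0\end{pmatrix}=\begin{pmatrix}\cos\Theta&-\sin\Theta\\ \sin\Theta&\cos\Theta\end{pmatrix}.
\]
For skew-symmetric $X$ one has $\|[e^X,Y]\|\le\|[X,Y]\|$. Hence $\|[U,T\oplus T]\|\le\|[\Theta,T]\|\le2\pi/\Lambda$. If $Hv=\mu v$, then $U$ rotates $(v,0)$ towards $(0,v)$ by the angle $\frac\pi2(1-\mu)$. Expanding in an orthonormal eigenbasis of $H$, we obtain
\[
\|U(y,0)-(y,0)\|\le\tfrac\pi2\|(I-H)y\|,\qquad\|U(u,0)-(0,u)\|\le\tfrac\pi2\|Hu\|.
\]
By \eqref{eq:H} and $\Lambda\ge\ell\log2$, all three quantities are at most $8/\sqrt\ell$.
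\end{proof}

For the two proofs below, fix a $C^\infty$ function $\varphi$ with compact support in $(0,r)$ and $\bar\varphi(r)=1$. We also note a consequence of {\bf h2}. If $P\in\cP$ and $0<t\le r$, then $Q(s)=P(\min\{ts/r,t\})$ satisfies
\begin{equation}\label{eq:stretch}
Q\in\cP,\qquad Q(r)=P(t),\qquad\bar Q(r)=\bar P(t).
\end{equation}
So it suffices to consider $t=r$ in \eqref{eq:pos} and \eqref{eq:S}.

\begin{proof}[\bf Proof of Theorem~\ref{th:main}]
a) The map $(T,S)\mapsto p(T)S$ is bounded and Lipschitz on bounded sets, with constants independent of the size of the matrices. On $[0,r]$, a member of $\cP^\eta$ is within $\eta(1+r)$ of a member of $\cP$. By {\bf h3}, there are thus $\eta,K>0$ such that
\[
\ip{p(P(t))\bar P(t)u}{u}\ge\tfrac12,\qquad\|p(P(t))\bar P(t)\|\le K
\]
for all $P\in\cP^\eta$, $t\in(0,r]$ and unit $u$. In particular $p(P(t))$ is invertible. By \eqref{eq:jet}, Lemma~\ref{lem:conv} applies with $\gamma=1/2$.

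b) Dividing all profiles and all maps $F$ by $M$, we may assume that $M=1$. Let $\ell\ge2$, and consider the finite-dimensional set
\[
\mathcal M_\ell=\Big\{\big(\ip{W(P(r))\bar P(r)u}{u}\big)_{|W|\le\ell}\ :\ P\in\cP,\ \|u\|=1\Big\}.
\]
It is convex by {\bf h1}: the profile $P_1\oplus P_2$ and the vector $(\sqrt\lambda\,u_1,\sqrt{1-\lambda}\,u_2)$ give the convex combination, with weights $\lambda$ and $1-\lambda$, of the points given by $(P_1,u_1)$ and $(P_2,u_2)$. If $0$ were not in its closure, some linear functional would be at least $1$ on $\mathcal M_\ell$. Its coefficients would define a polynomial of degree at most $\ell$ satisfying \eqref{eq:pos}, in view of \eqref{eq:stretch}. So $0$ is in the closure of $\mathcal M_\ell$.

By {\bf h4}, there are then a regular $P\in\cP$ and a unit vector $u$ such that $T=P(r)$ and $y=\bar P(r)u$ satisfy the hypotheses of Lemma~\ref{lem:exchange}. Let $U$ be the resulting matrix, and put
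\[
\kappa=8/\sqrt\ell,\qquad P_1=U(P\oplus P)U^T\in\cP,\qquad u_1=(0,u).
\]
Since $\bar P_1(r)U(u,0)=U(y,0)$, we have
\[
\|P_1(r)-T\oplus T\|\le\kappa,\qquad\|\bar P_1(r)u_1-(y,0)\|\le2\kappa.
\]
Choose $y_1\ne0$ with $\|y_1-y\|\le\kappa$, and define
\[
E_0=T\oplus T-P_1(r),\qquad E_1=\big((y_1,0)-(\bar P_1(r)+E_0)u_1\big)u_1^T,\qquad P_2=P_1+E_0+\varphi E_1.
\]
Then $\|E_0\|\le\kappa$ and $\|E_1\|\le4\kappa$. The profile $P_2$ is regular, with $P_2(r)=T\oplus T$ and $\bar P_2(r)u_1=(y_1,0)$. So $P_2$ is blind.

Apply Lemma~\ref{lem:blind} to $P_2$ with $\varepsilon=\kappa$. We obtain an intractable class whose profiles are perturbations of
\[
s\mapsto O\big(P_1(\min\{cs,t'\})\oplus T\oplus\dots\oplus T\big)O^T.
\]
This profile is in $\cP$ by {\bf h1}, {\bf h2} and {\bf h5}. The perturbation has norm at most $\kappa$ at $s=0$, and Lipschitz constant at most $\kappa(1+4\max|\varphi'|)$. Given $\eta>0$, both are at most $\eta$ once $\ell\ge64(1+4\max|\varphi'|)^2/\eta^2$.
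\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:aff}]
a) Let $P\in\cP$, $t\in(0,r]$ and $\|u\|=1$. Since $S(P\oplus P,t,(u,0))=S(P,t,u)\oplus P(t)$, we have $\sigma_{\min}(P(t))\ge\delta$. Write $P(t)^{-1}\bar P(t)u=a(t)u+v$ with $v\perp u$. Then
\[
S(P,t,u)(u-v)=\bar P(t)u-P(t)v=a(t)P(t)u,
\]
so $|a(t)|\ge\delta/M$. The function $a$ is continuous and tends to $1$ as $t\downarrow0$. Hence $a(t)\ge\delta/M$ on $(0,r]$.

The bounds $\|P(t)^{-1}\|\le1/\delta$ and $\|\bar P(t)\|\le M$ are uniform over $\cP$. So, for small $\eta>0$, every $P\in\cP^\eta$ is invertible on $(0,r]$ and satisfies
\[
\ip{P(t)^{-1}\bar P(t)u}{u}\ge\delta/(2M),\qquad\|P(t)^{-1}\bar P(t)\|\le2M/\delta.
\]
For $P=F'(x_*)^{-1}P_x$, equation \eqref{eq:jet} gives $F'(x)^{-1}F(x)=P(t)^{-1}\bar P(t)(x-x_*)$. Thus Lemma~\ref{lem:conv} applies.

b) Fix a $C^\infty$ function $\chi:[0,\infty)\to[0,1]$ that vanishes near $0$ and equals $1$ on $[r/2,\infty)$. Put $\mu=\bar\chi(r)\in[1/2,1]$, and let $\varepsilon>0$.

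By \eqref{eq:stretch} and {\bf h4}, there are a regular $P\in\cP$ and a unit vector $u$ with $\sigma_{\min}(S(P,r,u))<\varepsilon$. Passing to $P\oplus P$, we may assume that the size is at least $2$. There are then $v\perp u$ and $\lambda\in\R$ with $\|v\|^2+\lambda^2=1$ such that
\[
\xi:=P(r)v-\lambda\bar P(r)u\quad\text{satisfies}\quad\|\xi\|<\varepsilon.
\]
This inequality is strict, so we may take $v\ne0$ and $\lambda\ne0$. After adding to $P$ a small multiple of $\varphi I$, we may also assume that $(\bar P(r)-\mu P(r))u\ne0$. Now $P\in\cP^\varepsilon$, and still $P(0)=I$.

Let $v_1=v-\lambda\mu u$, so that $\|v_1\|\ge1/2$. Consider the affine space of matrices $E_1$ with $E_1v_1=-\xi$. It contains a matrix of norm less than $2\varepsilon$. As $E_1$ ranges over it, $P(r)+E_1$ ranges over all matrices that map $v_1$ to the nonzero vector $\lambda(\bar P(r)-\mu P(r))u$. Some of these are invertible, and so the invertible ones are dense among them. Choose $E_1$ with $\|E_1\|<2\varepsilon$ for which $J=P(r)+E_1$ is invertible, and put $Q=P+\chi E_1$. Then
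\[
Q(0)=I,\qquad Q(r)=J,\qquad Jv-\lambda\bar Q(r)u=\xi+E_1v_1=0.
\]
Thus $J^{-1}\bar Q(r)u=v/\lambda$, and $J^{-1}Q$ is blind, with $T=I$, $V_1=\R u$ and $V_0=u^\perp$.

Apply Lemma~\ref{lem:blind} to $J^{-1}Q$ with tolerance $\varepsilon/(1+\|J\|)$. In the resulting intractable class, $F'(x_*)=O(J^{-1}\oplus I)O^T$. Therefore
\[
F'(x_*)^{-1}P_x(s)=O\big(Q(\min\{cs,t'\})\oplus I\big)O^T+\tilde E(s),
\]
where $\tilde E(0)=0$ and $\tilde E$ is $\varepsilon$-Lipschitz. The constant profile $I$ of the size of $Q$ is in $\cP$, by {\bf h2} with $c=0$. By {\bf h1} and {\bf h2}, the displayed profile is in $\cP^\eta$ once $2\varepsilon(1+\max|\chi'|)\le\eta$.
\end{proof}

\section{Proof of Corollaries~\ref{cor:lip} and~\ref{cor:center}}\label{sec:cor}

In both cases we use Proposition~\ref{pr:hide} with an explicit map that obeys the hypotheses strictly, so no enlargement remains in the statements.

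\begin{proof}[\bf Proof of Corollary~\ref{cor:lip}]
Replacing $F(x)$ by $\beta^2L\,F(x/(\beta L))$, we may assume that $\beta=L=1$ and $M\ge2$. Put $r_0=\pi/2+\sqrt2$, and define a $1$-Lipschitz curve in $\mathbb C$ by
\[
\xi_0(s)=e^{is}\quad(0\le s\le\pi/2),\qquad\xi_0(s)=i+\pi/2-s\quad(\pi/2\le s\le r_0).
\]
Extend it by $1$ for $s\le0$ and by $i-\sqrt2$ for $s\ge r_0$. Then $1\le|\xi_0|\le\sqrt3$, the function $\operatorname{Re}\xi_0$ is strictly decreasing on $[0,r_0]$, and
\begin{equation}\label{eq:int}
\int_0^{r_0}\xi_0(s)\,ds=i(1+\sqrt2).
\end{equation}

Let $r<r_0$. Take $x=x_*+tu\in C$ with $\|u\|=1$ and $0<t\le r$, and put $\xi(s)=P_x(t-s)u$ and $v=\xi(0)/\|\xi(0)\|$. The curve $\xi$ is $1$-Lipschitz and $\|\xi\|\ge1$. So $\xi/\|\xi\|$ has speed at most $1$, and the angle between $\xi(s)$ and $v$ is at most $s$. This gives $\ip{\xi(s)}{v}\ge\cos s$ for $s\le\pi/2$. For larger $s$, the Lipschitz bound gives $\ip{\xi(s)}{v}\ge\pi/2-s$. Hence $\ip{\xi(s)}{v}\ge\operatorname{Re}\xi_0(s)$ on $[0,t]$, and
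\[
\ip{F'(x)^TF(x)}{x-x_*}=t\,\|\xi(0)\|\int_0^t\ip{\xi(s)}{v}\,ds\ge\gamma t^2,\qquad\gamma=\frac1r\int_0^r\operatorname{Re}\xi_0(s)\,ds.
\]
Here $\gamma>0$, by \eqref{eq:int} and the monotonicity of $\operatorname{Re}\xi_0$. Lemma~\ref{lem:conv} applies with $K=M^2$.

Let $r>r_0$. For small $\kappa>0$, let $\xi_1$ be a mollification of $\xi_0$ by a kernel supported in $[-\kappa,\kappa]$. Then $\xi_1$ is $1$-Lipschitz and $|\xi_1-\xi_0|\le\kappa$. By \eqref{eq:int}, the real part of $\int_{-a}^{r_0+a'}\xi_1$ is $O(\kappa)$ for $a=a'=2\kappa$. From there it increases with $a$ at rate $1$, and decreases with $a'$ at rate $\sqrt2$. So it vanishes for some $a,a'\ge2\kappa$ of order $\kappa$. Put
\[
r'=(1+3\kappa)(r_0+a+a'),\qquad\psi(s)=(1+2\kappa)\,\xi_1\Big(r_0+a'-\frac{s}{1+3\kappa}\Big).
\]
For small $\kappa$ we have $r'<r$, $\inf|\psi|>1$, $\sup|\psi|<2$ and $\sup|\psi'|<1$. Also $\psi'$ has compact support, $\psi=1+2\kappa$ on $[b,\infty)$ for some $b\in(0,r')$, and $y=\int_0^{r'}\psi$ is purely imaginary and nonzero. On $\R^2=\mathbb C$, define
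\[
\Phi(\sigma+iz)=\int_0^\sigma\psi(s)\,ds+iz\,\psi(\sigma)-\tfrac12z^2\psi'(\sigma).
\]
This map satisfies \eqref{eq:Phi} with $r'$ in place of $r$, $u=1$, $V_1=\R$, $V_0=i\R$ and $T=(1+2\kappa)I$.

For $|z|\le\tau$, the derivative $\Phi'$ differs by $O(\tau)$ from multiplication by $\psi(\sigma)$. Likewise $\Phi''$ differs by $O(\tau)$ from the bilinear map $(h_1,h_2)\mapsto\psi'(\sigma)h_1h_2$. Both estimates are uniform in $\sigma$. For small $\tau$, every problem in $\cF(\Phi,\tau)$ therefore has $\|F''\|\le1$ on $C$, and the singular values of $F'$ lie in $[1,2]$ there. Since $C$ is convex, $F'$ is $1$-Lipschitz on $C$. Proposition~\ref{pr:hide} shows that the class is intractable at distance $r'$, and hence at distance $r$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:center}]
The problems satisfy, in affine invariant form, the condition $\cP$ given by $P(0)=I$ and $\|P(s)-I\|\le g(s)$. It obeys {\bf h1}--{\bf h3}. For $t\le r$, $v\perp u$ and $\|v\|^2+\lambda^2=1$,
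\[
\|(S(P,t,u)-I)(v+\lambda u)\|\le g(r)\|v\|+\bar g(r)|\lambda|\le\big(g(r)^2+\bar g(r)^2\big)^{1/2}.
\]
If the right side is less than $1$, then $\delta>0$ and Theorem~\ref{th:aff}a) applies.

Suppose that it exceeds $1$. Take $b<r$ close to $r$ and a small $\kappa>0$. There are then $C^\infty$ functions $\phi$ and $\chi$, lying between $0$ and $(1-\kappa)g$, with the following properties. The function $\phi$ has compact support in $(0,b)$. The function $\chi$ vanishes on $[0,b]$ and is constant on $[(b+r)/2,\infty)$. The numbers $\lambda=\bar\phi(r)$ and $\mu=\chi(r)$ are positive, with $\lambda^2+\mu^2>1$. Scaling both functions down, we arrange that $\lambda^2+\mu^2=1$.

Let $u,v$ be an orthonormal basis of $\R^2$, and put
\[
P(s)=I-(\lambda u+\mu v)\big(\phi(s)u+\chi(s)v\big)^T,\qquad J=P(r).
\]
The profile $P$ is regular. Since $\phi\chi=0$, it satisfies $\|P(s)-I\|\le(1-\kappa)g(s)$. A direct computation gives
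\[
\det J=\lambda^2,\qquad\bar P(r)u=\mu(\mu u-\lambda v),\qquad Jv=-\lambda(\mu u-\lambda v).
\]
Hence $J^{-1}\bar P(r)u=-(\mu/\lambda)v$, so $J^{-1}P$ is blind with $T=I$. By Lemma~\ref{lem:blind}, the class $\cF(\Phi_{J^{-1}P},\tau)$ is intractable for small $\tau$. For its problems, \eqref{eq:embed} and \eqref{eq:PhiP} give
\[
\|F'(x_*)^{-1}F'(x)-I\|\le(1-\kappa)g(\sigma)+\tau\|P'(\sigma)\|\qquad(x\in C).
\]
Let $P$ be constant on $[0,a]$, and take $\tau\max\|P'\|\le\kappa g(a)$. Then the right side is at most $g(\sigma)\le g(\|x-x_*\|)$, as required.
\end{proof}

\section*{Final remarks}

For the conditions studied here, and up to arbitrarily small enlargements, a memoryless Newton-like step followed by a CondG correction solves every class that can be solved with subexponentially many feasible evaluations. Deciding whether a class can be solved reduces to the matrix inequality \eqref{eq:pos}, or to the positivity of $\delta$ in \eqref{eq:S}.

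The results have limits. They count evaluations of $F$ and not linear minimizations, and they do not claim that the rate $\rho$ is optimal. The polynomial in Theorem~\ref{th:main} comes from a separation argument, so it must be found for each condition. Assumption {\bf h1} excludes structure tied to coordinates, such as sparsity or sign patterns, and {\bf h2} excludes bounds on higher derivatives of the profiles. Finally, the lower bounds are proved on cubes and for feasible evaluations. We do not know the corresponding criteria for Euclidean balls, or for methods that may use the hypotheses and evaluate $F$ outside $C$.

\end{document}
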